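\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Gumbel Limits for Global Suprema of Isotropic Spherical Gaussian Fields: a Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study suprema of continuous, centred, isotropic Gaussian fields on $S^d$, for fixed $d\ge2$, with no monopole and an otherwise arbitrary angular power spectrum. Let $\kappa^2$ be the largest ratio between the variance of the first $L$ multipoles and $1+\log L$. We prove that, along any sequence of such fields, the supremum is asymptotically Gumbel if and only if each fixed multipole has standard deviation $o(\kappa)$. The scale of the Gumbel law is then $\kappa/\sqrt{2d}$. In particular, the Gumbel law holds whenever the lowest frequency diverges. More generally, as long as the same ratio remains of order $\kappa^2$ at some diverging frequencies, every subsequential limit at scale $\kappa$ is a Gumbel variable with explicit scale, shifted by a function of the fixed multipoles. The proof is an induction over scales based on Ehrhard's inequality, and it does not require computing the expected supremum.

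\begin{itemize}
\item Keywords and Phrases: Spherical Random Fields, Suprema, Gumbel Law, Log-Correlated Fields, Ehrhard's Inequality

\item AMS Classification: 60G60; 60G70, 60G15
\end{itemize}
\end{abstract}

\section{Introduction}

A basic question of extreme value theory is to decide when the supremum of a Gaussian field is approximately Gumbel. We answer it for isotropic fields on the unit sphere $S^d$, where $d\ge2$ is fixed throughout. A centred isotropic Gaussian field has the spectral representation
\[
T(x)=\sum_{\ell}c_\ell f_\ell(x),\qquad f_\ell(x)=\langle \xi_\ell,\mathbf Y_\ell(x)\rangle ,\qquad c_\ell\ge0,
\]
see \cite{MP}. Here the $\xi_\ell$ are independent standard Gaussian vectors, and $\mathbf Y_\ell$ lists a real orthonormal basis of spherical harmonics of degree $\ell$, rescaled so that $|\mathbf Y_\ell(x)|=1$. On $S^2$ we have $c_\ell^2=(2\ell+1)C_\ell/4\pi$, where $\{C_\ell\}$ is the angular power spectrum. The monopole only adds an independent Gaussian variable to the supremum, so we remove it. In the sequel, a \emph{spherical field} is a field of this form which has $c_0=0$, has continuous sample paths, and is not identically zero. We write $M=\sup_{S^d}T$, and $\G$ denotes a standard Gumbel variable: $\Pp(\G\le z)=\exp(-e^{-z})$, and $\E\G=\gamma$ is Euler's constant.

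Marinucci and Vadlamani \cite{MV} considered unit variance needlet fields on $S^2$, whose spectrum lies in a band $[\ell_j/2,2\ell_j]$. Motivated by thresholding and multiple testing, they asked how the supremum behaves when the frequency diverges, a regime in which the usual error bound for the Euler characteristic approximation degenerates. They showed that the supremum has order $\sqrt{\log \ell_j}$, and they controlled its fluctuations by the Borell-TIS inequality. To calibrate a threshold one needs the law of these fluctuations, preferably without a model for the spectrum.

Limit laws are known in two main situations. For regular stationary fields with weak long-range dependence, the limit is Gumbel; see \cite{Berman}, \cite{Piterbarg}, and the recent Poisson approximation in \cite{BH}. A Gaussian shift appears at the boundary of Berman's condition \cite{MY}. For log-correlated fields, the centred maximum is tight \cite{BZ} and converges to a randomly shifted Gumbel variable (\cite{BDZ}, \cite{Madaule}, \cite{DRZ}; see also \cite{BL}). Some scale-dependent variance profiles are treated in \cite{AO}, \cite{Fels}, \cite{FH}. These limit theorems rest on locating the maximum to within the size of its fluctuations. That location depends on fine features of the covariance, even for models on trees \cite{MZ}. Hypercontractive methods (\cite{Chatterjee}, \cite{Tanguy}) need less information, but they give bounds rather than limit laws.

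We show that the fluctuations can be identified without locating the maximum. Put
\[
A(t):=\sum_{\ell:\ 1+\log\ell\le t}c_\ell^2,\qquad \kappa^2:=\sup_{t\ge1}\frac{A(t)}{t}=\sup_{L\ge1}\frac{c_1^2+\dots+c_L^2}{1+\log L}.
\]
For a sequence of fields $T_n$, the corresponding quantities are $c_{n,\ell}$, $A_n$, $\kappa_n$, $M_n$.

\begin{theorem}\label{main}
Let $T_n$ be any sequence of spherical fields on $S^d$, $d\ge2$. The following are equivalent:

(i) $c_{n,\ell}/\kappa_n\to0$ for every fixed $\ell\ge1$;

(ii) $(M_n-\mu_n)/\sigma_n$ converges in law to $\G$, for some constants $\mu_n$ and $\sigma_n>0$.

\noindent When they hold,
\[
\frac{\sqrt{2d}}{\kappa_n}\,(M_n-\E M_n)\longrightarrow \G-\gamma
\]
in law and with all moments. In particular, $\Var M_n\sim\pi^2\kappa_n^2/(12d)$.
\end{theorem}

Thus, of the two band limits in \cite{MV}, only the lower one matters. For each $\varepsilon>0$ there is $L=L(\varepsilon,d)$ such that, for \emph{every} spherical field with $c_1=\dots=c_L=0$,
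\[
\sup_{z}\left|\Pp\left(\frac{\sqrt{2d}}{\kappa}(M-\E M)+\gamma\le z\right)-\exp(-e^{-z})\right|\le\varepsilon .
\]
This covers needlets, random spherical harmonics, lacunary spectra and spectra with any number of scales. It also covers the remainder of the harmonic expansion of any spherical field with infinitely many multipoles. The restriction $d\ge2$ is needed: on the circle, the supremum of $f_\ell$ has the Rayleigh law for all $\ell$.

When (i) fails, the fixed multipoles survive in the limit. The next result describes their effect. We build all the fields from the same sequence $\xi=(\xi_\ell)$.

\begin{theorem}\label{general}
Let $T_n$ be spherical fields on $S^d$, $d\ge2$, normalized so that $\kappa_n=1$. Every subsequence has a further subsequence along which the limits
\[
c_{\infty,\ell}:=\lim_n c_{n,\ell},\qquad \tau^2:=\lim_{j\to\infty}\ \lim_{n}\ \sup_{t\ge j}\frac{A_n(t)}{t}\qquad(j\in\mathbb N)
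\]
exist and $(\xi,M_n-\E M_n)$ converges in law to some $(\xi,\M)$. Along any such subsequence, with $\beta:=\sqrt{2d}/\tau\in(0,\infty]$:

(a) $\M$ is nondegenerate, and $\E e^{b\M}<\infty$ for all $b<\beta$;

(b) if $\tau>0$, then
\[
\M=Z+\G/\beta,
\]
where $\G$ is independent of $\xi$ and $Z$ is a function of $\{\xi_\ell:c_{\infty,\ell}>0\}$;

(c) $\M$ is independent of $\xi$ if and only if all the $c_{\infty,\ell}$ vanish.
\end{theorem}

For example, take on $S^2$ the scale-invariant spectrum $C_\ell=1/(\ell(\ell+1))$, restricted to $\ell_n\le\ell\le L_n$. The supremum is asymptotically Gumbel if and only if $\ell_n\to\infty$, however slowly. If $\ell_n=1$ and $L_n\to\infty$, every limit point of $M_n-\E M_n$ has the form $Z+\G/\sqrt{8\pi}$. We do not identify $Z$, nor prove that it is the same for different subsequences. For regular log-correlated fields the works cited above give more on this point.

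The proof compares two bounds on the exponential rate at which the tail of a local supremum decays. Section 2 collects the tools. Section 3 shows that far in the tail the rate is at least $\beta$; this is the main step. In passing from one scale to the next we allow errors much larger than the fluctuations under study, and Ehrhard's inequality turns each of them into a small, summable loss in the rate. Section 4 shows that the rate is at most $\beta$, and Section 5 deduces the theorems.

Recursions for tails are a familiar route to tightness on trees, see \cite{Fang}. The quantity $\kappa^2$ is the initial slope of the concave hull of $A$, whose role is known from the random energy models of \cite{BK}. Ehrhard's inequality was used to obtain sharp lower deviation bounds in \cite{PV}, and Section 4 adapts the anti-concentration arguments of \cite{Nazarov} and \cite{CCK}.

\section{Metric Entropy and Gaussian Inequalities}

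Positive constants $C,c$ may depend on $d$ and on the parameters fixed in the statement being proved. In Sections 2--4 they never depend on the spectrum. We write $T_{\le s}$, $T_{>s}$ and $T_{(s,t]}$ for the sums of the terms $c_\ell f_\ell$ with $1+\log\ell$ in the indicated range, and $\theta$ for the geodesic distance. Put
\[
r_s:=s^{-2}e^{-s},\qquad R_s:=s^{8}e^{-s},\qquad \omega_s(W):=\sup_{\theta(x,x')\le r_s}|W(x)-W(x')|.
\]
Sets are \emph{$s$-separated} if $\sin\theta(x,x')\ge R_s$ whenever $x,x'$ belong to two different sets. The symbol $\preceq$ denotes stochastic domination.

\begin{proposition}\label{local}
Let $s$ be large enough, depending on $d$, and let $A(t)\le t$ for all $t\ge s$.

(a) We have $\E\|T_{\le s}\|_\infty\le C\sqrt{sA(s)}$. If $W$ is the sum of any subset of the terms of $T_{\le s}$, then $\Pp(\omega_s(W)>C\sqrt y/s)\le e^{-y}$ for all $y\ge1$.

(b) Let $Q_1,\dots,Q_N$ be $s$-separated compact sets, let $h$ be a deterministic continuous function on their union, and put $X_i=\sup_{Q_i}(h+T_{>s})$. Let $\widetilde X_i$ be independent variables with the same marginal laws. Let $g_0,\dots,g_N$ be centred Gaussian variables of variance $Cs^{-3}$, independent of each other and of the rest. Then
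\[
g_0+\max_i\widetilde X_i\preceq\max_i(X_i+g_i),\qquad g_0+\max_iX_i\preceq\max_i(\widetilde X_i+g_i).
\]
In particular, if $N\le e^{ds}$, the L\'evy distance between the laws of $\max_iX_i$ and $\max_i\widetilde X_i$ tends to zero as $s\to\infty$, uniformly in all the other data.
\end{proposition}

\begin{proof}
The covariance of $f_\ell$ is the normalized Gegenbauer polynomial $G_\ell(\cos\theta)$, which satisfies
\[
1-G_\ell(\cos\theta)\le \ell^2\theta^2/2,\qquad |G_\ell(\cos\theta)|\le C(\ell\sin\theta)^{-1/2}.
\]
The first bound holds because unit directional derivatives of $f_\ell$ have variance $\ell(\ell+d-1)/d\le\ell^2$. The second follows from $|G_\ell|\le\min\{1,C(\ell\sin\theta)^{-(d-1)/2}\}$, see \cite[Section 7.33]{Szego}.

(a) The canonical metric of $W$ is at most $\sqrt{A(s)}\,e^s\theta$. Dudley's entropy bound (\cite[Section 1.3]{AT}) gives the first claim, and also $\E\omega_s(W)\le C/s$. The increments in $\omega_s(W)$ have variance at most $s^{-3}$, so the Borell-TIS inequality gives the second claim.

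(b) For $x,x'$ in different sets,
\[
|\E T_{>s}(x)T_{>s}(x')|\le C\sum_{j\ge0}A(s+j+1)(e^js^8)^{-1/2}\le Cs^{-3}.
\]
In each of the two comparisons, the underlying Gaussian fields have the same covariance within each $Q_i$. Between different sets, the field on the left has the larger covariance. Slepian's inequality \cite{Slepian} gives both dominations. The last claim follows since $\E\max_i|g_i|\le C/s$.
\end{proof}

Let $\Phi$ be the standard Gaussian distribution function and $\Psi:=-\log(1-\Phi)$. The usual estimates for Mills' ratio give $q\le\Psi'(q)\le \max(q,0)+1$ and $0<\Psi''<1$. Since $\Psi(0)=\log2$ and $\Psi(2)<4$, it follows that $\Psi(q)\le(q+2)^2/2$ for $q\ge0$, and $\Psi(q)\le q^2$ for $q\ge2$.

\begin{proposition}\label{gauss}
Let $X=\sup_Q(h+W)$, where $Q$ is a compact metric space, $h$ is deterministic and continuous, and $W$ is a continuous centred Gaussian field with constant variance $v>0$. Put $q(z)=\Phi^{-1}(\Pp(X\le z))$ and $H(z)=-\log\Pp(X>z)$.

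(a) The function $q$ is concave, and $\log H$ is concave on $\{H\ge4\}$.

(b) If $b>0$ and $H(z)\ge(b\sqrt v+2)^2/2$, then $\Pp(X>z+\eta)\le e^{-b\eta}\Pp(X>z)$ for all $\eta\ge0$.
\end{proposition}

\begin{proof}
Ehrhard's inequality \cite{Ehrhard} states that $\Phi^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets. Applied to the sublevel sets of $X$, it shows that $q$ is concave. Now $H=\Psi\circ q$, and $\log\Psi$ is increasing and concave on $[2,\infty)$, because there $\Psi\Psi''\le q^2\le(\Psi')^2$. This proves (a).

In (b) we have $q(z)\ge b\sqrt v$. The Gaussian isoperimetric inequality gives $q(z+\eta)\ge q(z)+\eta/\sqrt v$, and we conclude by $\Psi'(q)\ge q$.
\end{proof}

Part (b) is trivially true for $v=0$ as well. We also record a consequence of isotropy. If $K\subset S^d$ is compact with normalized measure $|K|$, then
\begin{equation}\label{rot}
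\Pp\Big(\sup_KT=M,\ M>z\Big)\ge|K|\,\Pp(M>z),\qquad -\infty\le z<\infty .
\end{equation}
Indeed, a uniformly rotated copy of $K$ contains a given maximizer with probability $|K|$.

\section{Induction over Scales and Upper Bounds}

Let $D_s$ be a closed cap of radius $r_s$, and put
\[
u_s(z):=\Pp\Big(\sup_{D_s}T_{>s}>z\Big).
\]
The central estimate of the paper is the following.

\begin{proposition}\label{hazard}
For each $b\in(0,\sqrt{2d})$ there is $s_*=s_*(b,d)$ with the following property. If $s_0\ge s_*$ and $A(t)\le t$ for all $t\ge s_0$, then
\[
u_{s_0}(z+\eta)\le e^{-b\eta}u_{s_0}(z)\qquad\text{whenever }\eta\ge0\text{ and }u_{s_0}(z)\le e^{-ds_0}.
\]
\end{proposition}

\begin{proof}
Set
\[
B=\frac{b+\sqrt{2d}}2,\quad \alpha=\frac{d-B^2/2}{3},\quad \delta=\frac{\alpha}{4d},\quad y_s=(d-2\alpha)s-\frac{B^2}2A(s).
\]
Then $\delta\le1/12$, and $\alpha s\le y_s\le ds$ for $s\ge s_0$. Call a rate $\lambda$ \emph{admissible at $s$} if $u_s(z+\eta)\le e^{-\lambda\eta}u_s(z)$ whenever $\eta\ge0$ and $u_s(z)\le e^{-y_s}$. We shall prove that, for $s\ge s_0$ and $\lambda\in[b,B]$,
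\begin{equation}\label{step}
\lambda\text{ admissible at }(1+\delta)s\quad\Longrightarrow\quad\lambda-Cs^{-1/4}\text{ admissible at }s.
\end{equation}
This suffices. Since $T$ has finite variance, Proposition \ref{gauss}(b) shows that $B$ is admissible at $(1+\delta)^js_0$ for all large $j$. Descending to $s_0$ by (\ref{step}), we lose at most $C\sum_{j\ge0}((1+\delta)^js_0)^{-1/4}$, which is less than $B-b$ if $s_*$ is large.

To prove (\ref{step}), put $t=(1+\delta)s$, $W=T_{(s,t]}$ and $v=A(t)-A(s)\le2s$. We have
\begin{equation}\label{budget}
y_s=y_t+\frac{B^2v}2-d\delta s+2\alpha\delta s\ \ge\ \frac{B^2v}2+\frac{3\alpha s}4 .
\end{equation}
Also, for large $s_*$,
\begin{equation}\label{p}
p:=\exp\Big(-\frac{B^2v}2-\alpha\delta s\Big)\le\exp\Big(-\frac{(B\sqrt v+2)^2}2\Big).
\end{equation}
If $T_{>t}=0$, then $B$ is admissible at $s$ by (\ref{budget}), (\ref{p}) and Proposition \ref{gauss}(b). Assume therefore that $T_{>t}\ne0$. Then $u_s$ and $u_t$ take values in $(0,1)$ on $(0,\infty)$, and they are continuous there by Proposition \ref{gauss}(a). Being right-continuous and at least $1/2$ at zero, they take every value in $(0,1/2)$. Fix $z$ with
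\[
u_s(z)=e^{-y},\qquad y\ge y_s .
\]

Cover $D_s$ by $N\le Ce^{d\delta s}$ caps of radius $r_t$ with centres $x_i\in D_s$. Choose also $N'=\lceil s^{-11d}e^{d\delta s}\rceil$ caps of radius $r_t$, with centres $x_i'$, which are contained in $D_s$ and $t$-separated. This is possible because $r_s/R_t\ge cs^{-10}e^{\delta s}$. Define levels $\zeta_0,\zeta_1$ by
\[
u_t(\zeta_0)=1/N',\qquad u_t(\zeta_1)=e^{-y_t}.
\]
Since $\log N'\le\alpha s/4$, we have $\zeta_0<\zeta_1$. Let $V$ have tail $u_t$, let $W_0$ be an independent $N(0,v)$ variable, and put
\[
J(w):=\Pp(W_0+V>w,\ V>\zeta_0).
\]
Finally, let $g_0,\dots,g_{N'}$ be as in Proposition \ref{local}(b), at scale $t$. By Proposition \ref{local}(a) and $\log N'\le y$, we can choose $\rho=C\sqrt y$ so that
\begin{equation}\label{rho}
\Pp\Big(\omega_t(W)+\max_i|g_i|>\rho\Big)\le e^{-2y}.
\end{equation}
From now on $w:=z+\rho$.

\emph{Step 1: the separated caps.} Let $V_1,\dots,V_{N'}$ be independent copies of $V$, independent of $W$. Apply Proposition \ref{local}(b) conditionally on $W$, with $h=W(x_i')$ on the $i$th cap. Using $\Pp(g_0\ge0)=1/2$ and (\ref{rho}), we get
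\[
\tfrac12\,\Pp\Big(\max_i\{W(x_i')+V_i\}>w\Big)\le u_s(z)+e^{-2y}\le2e^{-y}.
\]
The events $E_i=\{W(x_i')+V_i>w,\ V_i>\zeta_0\}$ have probability $J(w)$. For $i\ne j$ we have $\Pp(E_i\cap E_j)\le J(w)/N'$, since $V_j$ is independent of $E_i$. By Bonferroni's inequality their union has probability at least $N'J(w)/2$. Hence
\begin{equation}\label{J}
N'J(w)\le8e^{-y}.
\end{equation}
Now $J(w)\ge\Pp(W_0>w-\zeta_j)\,u_t(\zeta_j)$ for $j=0,1$. Together with (\ref{J}) and (\ref{budget}), this gives, for large $s_*$,
\begin{align}
N\,\Pp(W_0>w-\zeta_0)&\le8Ne^{-y_s}\le Ce^{-B^2v/2-\alpha s/2}\le p,\label{high0}\\
\Pp(W_0>w-\zeta_1)&\le\frac{8e^{y_t-y_s}}{N'}\le8s^{11d}e^{-B^2v/2-2\alpha\delta s}\le p.\label{high1}
\end{align}

\emph{Step 2: decay of $J$.} We claim that
\begin{equation}\label{Jdecay}
J(w+\eta)\le(1+\lambda\eta)e^{-\lambda\eta}J(w),\qquad\eta\ge0 .
\end{equation}
Split the events defining both sides into three parts.
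\begin{itemize}
\item On $\{V\le\zeta_1\}$, condition on $V$. The threshold for $W_0$ is at least $w-\zeta_1$, so (\ref{high1}), (\ref{p}) and Proposition \ref{gauss}(b) give the factor $e^{-B\eta}$.
\item On $\{V>\zeta_1,\ W_0\le w-\zeta_1\}$, condition on $W_0$. The threshold for $V$ is at least $\zeta_1$, so admissibility at $t$ gives the factor $e^{-\lambda\eta}$.
\item Given $\{V>\zeta_1,\ W_0>w-\zeta_1\}$, the two overshoots are independent, and each is dominated by an exponential variable of rate $\lambda$. Their sum exceeds $\eta$ with probability at most $(1+\lambda\eta)e^{-\lambda\eta}$.
\end{itemize}
This proves (\ref{Jdecay}).

\emph{Step 3: the covering caps.} Let $U_i$ be the supremum of $T_{>t}$ over the part of the $i$th covering cap that lies in $D_s$. Then $U_i\preceq V$. Put
\[
X:=\max_{i\le N}\{W(x_i)+\min(U_i,\zeta_0)\}.
\]
By (\ref{rho}), $\Pp(X>w)\le2e^{-y}$. By (\ref{high0}), $\Pp(X>w\mid T_{>t})\le p$. Applying Proposition \ref{gauss}(b) conditionally on $T_{>t}$, we obtain
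\[
\Pp(X>w+\eta)\le2e^{-y-B\eta}.
\]
If $W(x_i)+U_i>w+\eta$, then either $U_i>\zeta_0$ or $X>w+\eta$. Therefore, by (\ref{rho}), (\ref{J}) and (\ref{Jdecay}),
\begin{align*}
u_s(z+2\rho+\eta)&\le NJ(w+\eta)+\Pp(X>w+\eta)+e^{-2y}\\
&\le Cs^{11d}(1+\eta)e^{-y-\lambda\eta}+e^{-2y}.
\end{align*}

\emph{Step 4: regularization.} Let $H=-\log u_s$, and choose $\eta\ge0$ so that $2\rho+\eta=y^{3/4}$. Since $s\le y/\alpha$, the last bound gives
\[
H(z+y^{3/4})\ge y+\lambda y^{3/4}-C\sqrt y,\qquad H(z)=y .
\]
By Proposition \ref{gauss}(a), $\log H$ is concave in this range. Its right derivative at $z$ is thus at least its mean slope on $[z,z+y^{3/4}]$, and so
\[
H'(z)\ge y^{1/4}\log\big(1+\lambda y^{-1/4}-Cy^{-1/2}\big)\ge\lambda-Cy^{-1/4}\ge\lambda-Cs^{-1/4}.
\]
This holds at every $z$ with $H(z)\ge y_s$. Integrating it proves (\ref{step}).
\end{proof}

We now pass to the global supremum.

\begin{proposition}\label{tails}
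Let $\tau>0$, $t_0\ge1$ and $0<b<\sqrt{2d}/\tau$. If $\kappa\le1$ and $A(t)\le\tau^2t$ for all $t\ge t_0$, then
\[
\E e^{b(M-\E M)}\le C,\qquad \Pp(M\le\E M-\eta)\le Ce^{-c\eta^2}\quad(\eta\ge0),
\]
where $C,c$ depend only on $d,\tau,t_0,b$.
\end{proposition}

\begin{proof}
Fix $b'\in(b,\sqrt{2d}/\tau)$ and $s=\max\{t_0,s_*(b'\tau,d)\}$. Choose $\zeta$ with $u_s(\zeta)=e^{-ds}$, or $\zeta=0$ if $T_{>s}=0$. Proposition \ref{hazard}, applied to $T/\tau$, gives $u_s(\zeta+\eta)\le e^{-b'\eta}$. The sphere is covered by a bounded number of copies of $D_s$. Moreover, $\|T_{\le s}\|_\infty$ is independent of $T_{>s}$ and has uniformly Gaussian tails. Hence
\[
\E e^{b(M-\zeta)}\le C,\qquad\Pp(M>\zeta-C_1)\ge e^{-ds}/2 .
\]
For $q(z)=\Phi^{-1}(\Pp(M\le z))$, these bounds give constants $C_2,C_3$ such that $q(\zeta-C_1)\le C_2$ and $q(\zeta+C_3)\ge C_2+1$. By concavity,
\[
q(\zeta-C_1-\eta)\le C_2-\eta/(C_1+C_3),\qquad\eta\ge0 .
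\]
Thus both claims hold with $\zeta$ in place of $\E M$. They imply $|\E M-\zeta|\le C$, which concludes the proof.
\end{proof}

\section{Discretization and Lower Bounds}

The opposite bound on the rate needs only one scale.

\begin{proposition}\label{lower}
(a) Let $W_1,\dots,W_N$ be centred and jointly Gaussian with common variance $v>0$, and let $X=\max_i(W_i+h_i)$ with $h_i\in\mathbb R$. For all $z\in\mathbb R$, $\lambda>0$ and $\eta\ge0$,
\[
\Pp(X>z+\eta)\ge e^{-(\lambda+v^{-1/2}+\eta/v)\eta}\,\Pp(X>z)-Ne^{-\lambda^2v/2}.
\]

(b) Let $\tau>0$ and $b>\sqrt{2d}/\tau$, and let $s$ be large enough, depending on $d,\tau,b$. Suppose that $\kappa\le1$ and that $A(a)\ge\tau^2a$ for some $a\ge s^2$. Let $X=\sup_Q(h+T_{>s})$, with $Q\subset S^d$ compact and $h$ deterministic and continuous. Then, for all $z\in\mathbb R$ and $0\le\eta\le s$,
\[
\Pp(X>z+\eta)\ge e^{-b\eta-C/s}\,\Pp(X>z)-e^{-cs^2}.
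\]
\end{proposition}

\begin{proof}
(a) Fix $i$ and write $W_j=r_{ij}W_i+W_j'$, where the $W_j'$ are independent of $W_i$ and $r_{ij}\le1$. Given the $W_j'$, the event that $i$ is the smallest maximizing index and $X>z$ is increasing in $W_i$. Up to a null set it therefore equals $\{W_i>q\sqrt v\}$, for some $q\in(-\infty,\infty]$. The same event at level $z+\eta$ contains $\{W_i>q\sqrt v+\eta\}$. If $q\le\lambda\sqrt v$, the upper bound on $\Psi'$ gives
\[
\Psi(q+\eta/\sqrt v)-\Psi(q)\le(\lambda+v^{-1/2}+\eta/v)\eta .
\]
Otherwise $1-\Phi(q)\le e^{-\lambda^2v/2}$. Take expectations and sum over $i$.

(b) The field $W=T_{(s,a]}$ has variance $v\ge\tau^2a-\sqrt a$. Cover $Q$ by $N\le Cr_a^{-d}$ caps of radius $r_a$ with centres $x_i\in Q$. Let $h_i$ be the supremum of $h+T_{>a}$ over the part of $Q$ in the $i$th cap, and put $X'=\max_i(W(x_i)+h_i)$. By Proposition \ref{local}(a), $|X-X'|\le C/s$ outside an event of probability at most $e^{-a}$.

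Fix $\lambda\in(\sqrt{2d}/\tau,b)$. For large $s$ we have $Ne^{-\lambda^2v/2}\le e^{-ca}$ and $\lambda+v^{-1/2}+(s+1)/v\le b$. It remains to apply (a) to $X'$, conditionally on $T_{>a}$, between the levels $z-C/s$ and $z+\eta+C/s$.
\end{proof}

\section{Decoupling and Limit Laws}

Let $\kappa_n=1$. By Proposition \ref{tails} with $\tau=t_0=1$, the variables $M_n-\E M_n$ have uniformly exponential tails. Also $c_{n,\ell}^2\le1+\log\ell$. A diagonal argument thus provides the subsequences in Theorem \ref{general}. We fix one, with its parameters $\tau$ and $\beta$, and write $A_\infty$ for the pointwise limit of $A_n$. All moments of $M_n-\E M_n$ converge along it. For every $\tau'>\tau$ there is $t_0$ such that $A_n(t)\le\tau'^2t$ for all $t\ge t_0$ and all large $n$. Proposition \ref{tails} therefore gives
\begin{equation}\label{moments}
\E e^{b\M}<\infty\qquad\text{for all }b<\beta .
\end{equation}
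Let $F(z)=\Pp(\M\le z\mid\xi)$ be the conditional distribution function of the limit.

\begin{proposition}\label{conditional}
If $\tau>0$, there is a real-valued function $Z$ of $\{\xi_\ell:c_{\infty,\ell}>0\}$ such that, almost surely, $F(z)=\exp(-e^{-\beta(z-Z)})$ for all $z$.
\end{proposition}

\begin{proof}
\emph{Step 1: conditioning on the low multipoles.} Let $\F_s$ be generated by the $\xi_\ell$ with $1+\log\ell\le s$. For a bounded $1$-Lipschitz function $\varphi$, the conditional expectation $\E[\varphi(M_n-\E M_n)\mid\F_s]$ is $c_{n,\ell}$-Lipschitz in each of these finitely many $\xi_\ell$. By the Arzel\`a-Ascoli theorem and the joint convergence in law, it converges pointwise to a version of $\E[\varphi(\M)\mid\F_s]$. This limit does not depend on the $\xi_\ell$ with $c_{\infty,\ell}=0$. As $s\to\infty$, it tends almost surely to $\int\varphi\,dF$. In particular, $F$ is a function of $\{\xi_\ell:c_{\infty,\ell}>0\}$.

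We choose scales $s_k\ge k^2$, distinguishing two cases.
\begin{itemize}
\item Case I: $\limsup_{t\to\infty}A_\infty(t)/t>0$. We require $A_\infty(s_k/2)\ge2c_*s_k$, for a fixed $c_*>0$.
\item Case II: $A_\infty(t)=o(t)$. Any choice will do.
\end{itemize}
We then take $n_k$ so large that:
\begin{itemize}
\item the distribution function $F_k$ of $M_{n_k}-\E M_{n_k}$ given $\F_{s_k}$ converges weakly to $F$, almost surely;
\item $|A_{n_k}(t)-A_\infty(t)|\le1$ for $t\le s_k$;
\item $A_{n_k}(a_k)\ge(\tau^2-1/k)a_k$ for some $a_k\ge s_k^2$.
\end{itemize}
By the last property, Proposition \ref{lower}(b) applies for every fixed $b>\beta$ and all large $k$. We abbreviate $s=s_k$, $T=T_{n_k}$ and $m=\E M_{n_k}$. All limits below are for $k\to\infty$.

\emph{Step 2: a product formula.} Divide the faces of the cube $[-1,1]^{d+1}$ into congruent cubes with side of order $s^9e^{-s}$. Shrink each about its centre by a factor $1-C/s$, and project it radially onto $S^d$. We call the resulting compact sets \emph{patches}. There are at most $e^{ds}$ patches, their diameters are at most $s^{10}e^{-s}$, and their union has measure $1-O(1/s)$. For a suitable $C$, their mutual distances are at least $2R_s$. The antipodal map permutes the patches $K$, so the \emph{cells} $Q=K\cup(-K)$ are $s$-separated. For a cell, and likewise for a patch, put
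\[
u_Q(z):=\Pp\Big(\sup_QT-m>z\ \Big|\ \F_s\Big).
\]
By (\ref{rot}), the global supremum is attained in a cell with probability $1-O(1/s)$, and these errors are summable in $k$. Proposition \ref{local}(b), with $h=T_{\le s}-m$, now shows that
\begin{equation}\label{product}
\prod_Q(1-u_Q)\longrightarrow F\quad\text{weakly, almost surely.}
\end{equation}

\emph{Step 3: no patch dominates.} We claim that, for every $z$,
\begin{equation}\label{null}
\max_Ku_K(z)\longrightarrow0\quad\text{in probability.}
\end{equation}

Consider Case I. Fix $\varepsilon\in(0,1)$. For a deterministic continuous $h$, define
\[
\zeta_K(h):=\inf\Big\{z:\ \Pp\Big(\sup_K(h+T_{>s})-m>z\Big)\le\varepsilon\Big\},
\]
and put $\zeta^{(k)}=\max_K\zeta_K(T_{\le s})$. Then $\max_Ku_K(z)>\varepsilon$ if and only if $\zeta^{(k)}>z$. Since $u_K\le1-F_k$, we have $\limsup_k\zeta^{(k)}\le\bar\zeta$ almost surely, where $\bar\zeta<\infty$ is the $(1-\varepsilon/2)$-quantile of $F$.

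Fix $t_0$ and $E\in\F_{t_0}$. The field $W=T_{(t_0,s/2]}$ has variance $v\ge c_*s$ for large $k$. Pick a point $x_K$ in each patch. The functional $\zeta_K$ is monotone and commutes with the addition of constants, and the patches have diameter at most $r_{s/2}$. Hence
\[
\Big|\zeta^{(k)}-\max_K\{W(x_K)+\zeta_K(T_{\le s}-W)\}\Big|\le\omega_{s/2}(W),
\]
and the right-hand side tends to zero in probability. Apply Proposition \ref{lower}(a) with $\lambda=\sqrt{4d/c_*}$, conditionally on the $\xi_\ell$ with $1+\log\ell\notin(t_0,s/2]$. Its error term is at most $e^{-ds}$. For each fixed $\eta>0$ we obtain
\[
\Pp(E,\ \zeta^{(k)}>z)\le e^{(\lambda+1)(\eta+2)}\,\Pp(E,\ \zeta^{(k)}>z+\eta)+o(1),
\]
and therefore
\[
\limsup_k\Pp(E,\ \zeta^{(k)}>z)\le e^{(\lambda+1)(\eta+2)}\,\Pp(E,\ \bar\zeta\ge z+\eta).
\]
The constant does not depend on $t_0$. By approximation, the last inequality holds for every $E\in\sigma(\xi)$. Taking $E=\{\bar\zeta<z+\eta\}$ makes its right-hand side vanish. Thus $\limsup_k\Pp(\zeta^{(k)}>z)\le\Pp(\bar\zeta\ge z+\eta)$, and (\ref{null}) follows as $\eta\to\infty$.

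Consider Case II. Let $b=2\beta$ and $\nu=\min\{1/3,1/(4b)\}$. By Proposition \ref{local}(a), $\|T_{\le s}\|_\infty\le\nu s$ with probability tending to one. On this event $\max_Ku_K(z)\le\bar u(z-\nu s)$, where $\bar u$ is the tail of $\sup_DT_{>s}-m$ for a cap $D$ of radius $s^{10}e^{-s}$. So it suffices to show that $\bar u(z-\nu s)\to0$.

If this fails, Proposition \ref{lower}(b) gives $\bar u(z+2\nu s)\ge ce^{-3s/4}$ along a subsequence. The sphere contains $\lceil e^s\rceil$ copies of $D$ which are $s$-separated. By Proposition \ref{local}(b), $\sup T_{>s}-m>z+2\nu s-1$ with probability tending to one along that subsequence. Then $\sup T-m\to\infty$ in probability, contradicting tightness. This proves (\ref{null}).

Passing to a subsequence, we may assume that almost surely $\max_Qu_Q(z)\to0$ for all $z$. By (\ref{product}), almost surely,
\begin{equation}\label{intensity}
\Lambda_k(z):=\sum_Qu_Q(z)\longrightarrow\Lambda(z):=-\log F(z)\in[0,\infty]
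\end{equation}
at all continuity points of $F$. We argue from now on for a fixed typical $\xi$.

\emph{Step 4: the rate is at most $\beta$.} Sum Proposition \ref{lower}(b) over the cells. The total error is at most $e^{ds-cs^2}$, which tends to zero. Letting $k\to\infty$ and then $b\downarrow\beta$, we get
\begin{equation}\label{slow}
\Lambda(z+\eta)\ge e^{-\beta\eta}\Lambda(z),\qquad\eta\ge0,
\end{equation}
first at continuity points of $F$, and then everywhere by right-continuity. Since $F$ is a distribution function, (\ref{slow}) forces $\Lambda$ to be finite, positive and continuous on $\mathbb R$.

\emph{Step 5: the rate is at least $\beta$.} Fix $z$, $\eta>0$ and an integer $j\ge1$. For each cell put $y=-\log u_Q(z)$ and $\Delta=\log(u_Q(z)/u_Q(z+\eta))$. By Step 3, $y\to\infty$ uniformly in $Q$. Proposition \ref{gauss}(a) gives $-\log u_Q(z+j\eta)\le y(1+\Delta/y)^j$. Hence
\[
\frac{u_Q(z+j\eta)}{u_Q(z)}\ge\exp\big\{y-y(1+\Delta/y)^j\big\}\ge e^{-j\Delta}-o(1).
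\]
The error is uniform in $\Delta\ge0$: the convergence is uniform on bounded sets, and $e^{-j\Delta}$ is small for large $\Delta$. Average over the cells with weights $u_Q(z)/\Lambda_k(z)$. Jensen's inequality and (\ref{intensity}) yield
\[
\frac{\Lambda(z+j\eta)}{\Lambda(z)}\ge\left(\frac{\Lambda(z+\eta)}{\Lambda(z)}\right)^j .
\]
By (\ref{moments}), almost surely $\Lambda(w)=O(e^{-bw})$ as $w\to\infty$, for every $b<\beta$. Taking $j$th roots and letting $j\to\infty$, we obtain $\Lambda(z+\eta)\le e^{-\beta\eta}\Lambda(z)$.

Together with (\ref{slow}), this gives $\Lambda(z)=\Lambda(0)e^{-\beta z}$. The proposition follows with $Z=\beta^{-1}\log\Lambda(0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Part (b) is Proposition \ref{conditional}, and the moment bound in (a) is (\ref{moments}). Suppose that all the $c_{\infty,\ell}$ vanish. Then $A_n\to0$ on bounded sets while $\kappa_n=1$, so $\tau=1$. By (b), $Z$ is constant, and since $\E\M=0$,
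\begin{equation}\label{pure}
\M=(\G-\gamma)/\sqrt{2d}.
\end{equation}
This variable is nondegenerate and independent of $\xi$.

Suppose now that $c_{\infty,\ell}>0$ for some $\ell$; constants may depend on this $\ell$. The field $T_n^\circ=T_n-c_{n,\ell}f_\ell$ is isotropic and independent of $\xi_\ell$. By tightness, $\Pp(\sup T_n^\circ>\E M_n-C)\ge1/2$. The function $f_\ell$ has zero average, is bounded by $|\xi_\ell|$, and has $L^2$ norm proportional to $|\xi_\ell|$. Hence the set $\{f_\ell\ge c|\xi_\ell|\}$ has measure at least $c$. Applying (\ref{rot}) to $T_n^\circ$ and this set, we find
\[
\Pp\big(M_n-\E M_n\ge c\,c_{n,\ell}|\xi_\ell|-C\ \big|\ \xi_\ell\big)\ge c/2 .
\]
In the limit, for every $r>0$,
\[
\Pp\big(\M\ge c\,c_{\infty,\ell}\,r/2-C\ \big|\ |\xi_\ell|\ge r\big)\ge c/2 .
\]
Letting $r\to\infty$ shows that $\M$ is not independent of $\xi$, and in particular is not constant. This completes (a) and (c).
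\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By scaling we may assume that $\kappa_n=1$. Under (i), every subsequential limit is given by (\ref{pure}), so the whole sequence converges. The moments converge by Proposition \ref{tails}, and $\Var\G=\pi^2/6$.

Conversely, assume (ii), and take any subsequence as in Theorem \ref{general}. Since $\M$ is nondegenerate, the convergence of types theorem shows that it has the law of $\mu+\G/\beta'$, for some $\mu\in\mathbb R$ and $\beta'\in(0,\infty)$. Then $\E e^{\beta'\M}=\infty$, so $\beta\le\beta'$ by part (a). In particular $\tau>0$, and part (b) gives
\[
\Var Z=\frac{\pi^2}{6}\left(\frac1{\beta'^2}-\frac1{\beta^2}\right)\le0 .
\]
Thus $Z$ is constant and $\M$ is independent of $\xi$. By part (c), all the $c_{\infty,\ell}$ vanish. Every subsequence contains one of this kind, so (i) holds.
\end{proof}

\end{document}
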